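# Secrecy Capacity Regions of the Pure-Loss Optical Channel with Unreliable Entanglement Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of the pure-loss bosonic wiretap channel with unreliable entanglement assistance, under a mean photon number constraint, maximal error, and semantic security. Bob and Eve collect fractions $\eta_B>\eta_E$ of the light, where $\eta_B+\eta_E\le1$. Both models of Lederman and Pereg are solved in closed form: the one in which Eve may intercept the entanglement, and the one in which she is passive. Displaced two-mode squeezed states are optimal in both. The converse rests on a new sharp inequality that compares the entropies of an $n$-mode state at three transmissivities, the two smallest of which sum to at most one. The multimode constrained minimum output entropy theorem for pure loss is a special case.

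## I. Introduction

Entanglement raises the rate of an optical link, but the photons that carry it often fail to arrive. Pereg, Deppe and Boche [1] proposed to code for both outcomes at once. Bob always recovers a *guaranteed* message of rate $R$. If the entanglement reaches him, he also recovers an *excess* message of rate $R'$. They obtained a regularized capacity formula, which Pereg [2] reduced to a single letter for entanglement-breaking channels.

Lederman and Pereg [3], [4] added an eavesdropper. In [4], they require semantic security and distinguish two kinds of failure:

1) *Interception:* Bob's share of the entanglement ends up with Eve.
2) *Loss:* The share disappears, and Eve observes only her channel output.

They give an inner bound for each model and, in [3], a regularized formula for degraded channels under interception. They leave open the convexity of the capacity region, the kind of entanglement that is compatible with a positive guaranteed rate, and single-letter formulas in special cases. We answer these questions for the pure-loss bosonic channel, which is the basic model of the optical links that motivate the problem.

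Extreme points of the regions are connected with earlier results. These include the entanglement-assisted capacity [5], the private capacity when Eve collects all the lost light [6], [7], and the formula of Qi, Sharma and Wilde [8] for degraded channels. Our input ensemble was used for trade-off coding by Wilde, Hayden and Guha [9]. The difficulty lies in the converse between the extreme points, since Alice may use non-Gaussian states that are entangled across channel uses.

Bosonic converses of this kind usually rely on the constrained minimum output entropy theorem. It was conjectured by Guha, Shapiro and Erkmen (see [6]) and proved for one mode in [10]. For all numbers of modes, it follows from the recent proof of the entropy photon-number inequality [11]. Given Bob's entropy, that theorem bounds Eve's entropy from below, which is the wrong direction for bounding the guaranteed secret rate. The conditional entropy power inequality [12] has the right direction, but is not tight at finite positive photon numbers.

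We prove the sharp inequality that is needed (Theorem 3), without using [10]–[12]. We write the derivative of the entropy as an integral of estimation errors, each penalized by a commutator. Estimators built from the two outputs of a beam splitter commute, so averaging them reduces the penalty. This restricts the level sets of the error enough to compare every state with a thermal state. The approach draws on the single-crossing method of Guo et al. [13], the integral representation of quantum Fisher information [14], and the averaging of test functions by Artstein et al. [15].

## II. Coding Definitions

Logarithms are natural, and $g(N)=(N+1)\ln(N+1)-N\ln N$ is the entropy of a thermal state with mean photon number $N$. For $0\le\alpha\le\beta$, write
$$\Delta_{\alpha,\beta}(N)=g(\beta N)-g(\alpha N).$$
This function vanishes at $N=0$, and is strictly increasing if $\alpha<\beta$.

The pure-loss channel $\mathcal L_\tau$ maps an input mode $a$ to $\sqrt\tau\,a+\sqrt{1-\tau}\,e$, where $e$ is in the vacuum state. Its complementary channel is $\mathcal L_{1-\tau}$, and $\mathcal L_\tau\circ\mathcal L_{\tau'}=\mathcal L_{\tau\tau'}$. The wiretap channel splits the input $A$ into three beams. Bob receives a fraction $\eta_B$, Eve receives a fraction $\eta_E$, and the rest is lost. Throughout,
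$$0\le\eta_E<\eta_B,\qquad \eta_B+\eta_E\le1,\qquad 0<N_S<\infty, \tag{1}$$
where $N_S$ is the photon budget. Thus Eve's output $E$ is a degraded version of Bob's output $B$. If instead $\eta_E\ge\eta_B$, then Eve can simulate $B$, so $R=0$ and there is no trade-off.

**Definition 1.** A code of length $n$ has message sets of sizes $e^{nR}$ and $e^{nR'}$, and comprises:

- a pure state $\Psi_{G_AG_B}$ of arbitrary finite Schmidt rank;
- encoding channels $\mathcal F^{m,m'}_{G_A\to A^n}$, each of which turns Alice's share into a state with mean photon number at most $nN_S$;
- a measurement on $B^nG_B$ that estimates $(m,m')$, and a measurement on $B^n$ that estimates $m$.

The error of the code is the largest error probability over both measurements and all $(m,m')$. We denote the output state by $\rho^{m,m'}_{B^nE^nG_B}$.

## III. Semantic Security

The criteria are those of [4].

### A. Security Under Interception

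A code is $\delta$-secure under interception if some state $\theta$ satisfies
$$\max_{m,m'}\tfrac12\big\|\rho^{m,m'}_{E^nG_B}-\theta_{E^nG_B}\big\|_1\le\delta. \tag{2}$$
A pair $(R,R')$ of nonnegative rates is achievable if, for all $\epsilon,\delta>0$ and all large $n$, there is a $\delta$-secure code with error at most $\epsilon$. The closure of the set of achievable pairs is denoted by $\mathcal C_{\rm SI}$.

### B. Passive Eavesdropper

The region $\mathcal C_{\rm PE}$ is defined in the same way, with $G_B$ removed from (2).

*Remark 1.* When two codes are concatenated, their errors and security levels at most add. Hence both capacity regions are convex, for every channel. The disconnected boundary observed in [4] is a feature of the inner bound used there.

## IV. Main Results

Put $D(N)=g(\eta_BN)-g(\eta_EN)$.

### A. Security Under Interception

**Theorem 1.** For the pure-loss wiretap channel satisfying (1),
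$$\mathcal C_{\rm SI}=\bigcup_{0\le N\le N_S}\left\{(R,R'):\ \begin{aligned}R&\le D(N_S)-D(N)\\ R+R'&\le D(N_S)+g((1-\eta_E)N)-g((1-\eta_B)N)\end{aligned}\right\}.$$

The rates correspond to a two-mode squeezed vacuum with $N$ photons per mode. Alice's half is displaced by a complex Gaussian variable of variance $N_S-N$. Every $N<N_S$ leaves a positive guaranteed rate.

### B. Passive Eavesdropper

**Theorem 2.** For the pure-loss wiretap channel satisfying (1),
$$\mathcal C_{\rm PE}=\bigcup_{0\le N\le N_S}\left\{(R,R'):\ \begin{aligned}R&\le D(N_S)-D(N)\\ R+R'&\le g(\eta_BN_S)+g(N)-g((1-\eta_B)N)\end{aligned}\right\}.$$

Setting $\eta_E=0$ gives the capacity region of the pure-loss channel in the original model of [1], without secrecy.

**Corollary 1.** Assume (1). Under interception, time division between the boundary points $N=0$ and $N=N_S$ is optimal if and only if $\eta_B+\eta_E=1$. In the passive model, it is optimal if and only if $\eta_B=1$.

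### C. A Three-Point Entropy Inequality

**Theorem 3.** Let $\{p(m),\rho_m\}$ be a finite ensemble of $n$-mode states with finite mean photon number, and let
$$s(\tau)=\frac1n\sum_m p(m)\,H\big(\mathcal L_\tau^{\otimes n}(\rho_m)\big). \tag{3}$$
Let $0\le\alpha<\beta\le\gamma\le1$ with $\alpha+\beta\le1$, and let $N\ge0$. Then
$$s(\beta)-s(\alpha)\le\Delta_{\alpha,\beta}(N)\quad\Longrightarrow\quad s(\gamma)-s(\beta)\le\Delta_{\beta,\gamma}(N). \tag{4}$$
The thermal state with $N$ photons per mode gives equality on both sides.

For $\alpha=0$ and $\gamma=1$, we obtain that $s(\beta)\le g(\beta N)$ implies $s(1)\le g(N)$. This is the constrained minimum output entropy theorem for pure loss [10], [11].

For $(\alpha,\beta,\gamma)=(1-\eta,\eta,1)$ with $\eta>1/2$, the theorem says that a thermal state has the largest reverse coherent information $s(1)-s(1-\eta)$ among all states with the same coherent information $s(\eta)-s(1-\eta)$.

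In comparison, the inequality of [12] shows that $e^{s(\tau)}$ is concave, and so bounds $e^{s(\gamma)}$ by linear extrapolation. Since $e^{g}$ is strictly concave, that bound is strictly weaker than (4) when $N>0$ and $\gamma>\beta$.

### D. Example

Take $\eta_B=0.7$, $\eta_E=0.1$ and $N_S=10$. The table lists boundary points in bits per mode. The last row uses time division between $N=0$ and $N=10$.

| | $R$ | $R'$, interception | $R'$, passive |
|---|---|---|---|
| $N=0$ | 2.349 | 0 | 2.000 |
| $N=1$ | 1.170 | 2.061 | 4.165 |
| $N=10$ | 0 | 3.793 | 5.938 |
| Time division | 1.170 | 1.903 | 3.975 |

## V. Proof of Theorem 3

We first work with a single state $\rho$. We assume that its support is exactly the space $\mathcal H_K$ of at most $K$ photons in total. Then $\rho_\tau=\mathcal L_\tau^{\otimes n}(\rho)$ has the same support for $0<\tau\le1$, and $s$ is smooth on this range. These restrictions are removed in Section V-D.

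### A. The Entropy Derivative as an Estimation Error

Let $\psi$ be a purification of $\rho$, tensored with the vacuum on all auxiliary modes, and let $\langle\cdot\rangle$ denote expectation in $\psi$. The output modes $b_i$ at transmissivity $\tau\in(0,1]$ satisfy
$$b_i/\sqrt\tau=a_i+\sqrt\kappa\,e_i,\qquad \kappa=1/\tau-1 .$$

An *estimator* is a tuple $W=(W_1,\dots,W_n)$ of polynomials in $z,\bar z$, where $z\in\mathbb C^n$. Let $W_i^\tau$ be the normally ordered operator obtained by substituting $b/\sqrt\tau$ for $z$ and $b^\dagger/\sqrt\tau$ for $\bar z$. For $0\le t\le1$, define
$$\begin{aligned}\Phi(W;\tau,t)&=\frac1n\sum_i\Big\{\|(a_i-W_i^\tau)\psi\|^2+t\,\big\langle[W_i^\tau,W_i^{\tau\dagger}]\big\rangle\Big\}\\&=\frac1n\sum_i\Big\{\|a_i\psi\|^2-2\,\mathrm{Re}\langle a_i\psi,W_i^\tau\psi\rangle+(1-t)\|W_i^\tau\psi\|^2+t\|W_i^{\tau\dagger}\psi\|^2\Big\}.\end{aligned} \tag{5}$$
Thus $\Phi$ is affine in $t$ and convex in $W$.

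The number
$$\operatorname{div}W=\frac1n\sum_i\big\langle(\partial W_i/\partial z_i)^\tau\big\rangle=\frac{\sqrt\tau}{n}\sum_i\big\langle[W_i^\tau,b_i^\dagger]\big\rangle$$
does not depend on $\tau$, because vacuum modes do not contribute to normally ordered expectations. For $0<t<1$, put
$$\nu(\tau,t)=\inf_{W:\ \operatorname{div}W=0}\Phi(W;\tau,t).$$
The next lemma shows that $\nu$ acts as an effective photon number: the constant $\nu=N$ would give $s'(\tau)=\frac{d}{d\tau}g(\tau N)$.

**Lemma 1.** We have $-t/\tau<\nu(\tau,t)\le\frac1n\sum_i\langle a_i^\dagger a_i\rangle$, and
$$s'(\tau)=\int_0^1\frac{\nu(\tau,t)}{\tau\nu(\tau,t)+t}\,dt. \tag{6}$$

*Proof.* The upper bound on $\nu$ comes from $W=0$.

Let $p_k>0$ be the eigenvalues of $\rho_\tau$ on $\mathcal H_K$, and let $b_{i,kl}$ be the matrix elements of $b_i$ in an eigenbasis. Note that $b_i$ maps $\mathcal H_K$ into itself. The loss equation is
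$$\tau\frac{d\rho_\tau}{d\tau}=-\sum_i\Big(b_i\rho_\tau b_i^\dagger-\tfrac12\{b_i^\dagger b_i,\rho_\tau\}\Big).$$
It gives
$$s'(\tau)=\frac1{n\tau}\sum_{i,k,l}|b_{i,kl}|^2\,p_l\ln\frac{p_k}{p_l}=\int_0^1\frac1{n\tau}\sum_{i,k,l}\frac{|b_{i,kl}|^2\,p_l(p_k-p_l)}{tp_k+(1-t)p_l}\,dt. \tag{7}$$

We compute the unconstrained infimum $\Phi_*=\inf_W\Phi(W;\tau,t)$ in two ways.

First, put $Z_i=\sqrt\tau\,W_i^\tau$ and use $b_i\psi=\sqrt\tau\,a_i\psi$. Extend the eigenbasis by Fock vectors, with $p_k=0$. Then
$$n\tau\,\Phi=\sum_{i,k,l}\Big\{p_l|b_{i,kl}|^2-2p_l\,\mathrm{Re}\big(\overline{b_{i,kl}}Z_{i,kl}\big)+\big(tp_k+(1-t)p_l\big)|Z_{i,kl}|^2\Big\}.$$
This is minimized by $Z_{i,kl}=p_lb_{i,kl}/(tp_k+(1-t)p_l)$ on $\mathcal H_K$, with all other entries zero.

Only the actions of $Z_i$ and $Z_i^\dagger$ on $\mathcal H_K$ matter, and polynomials realize these actions. Indeed, let $P$ be a polynomial with $P(0)=1$ and $P(1)=\dots=P(K)=0$. For Fock vectors $|\mathbf j\rangle,|\mathbf j'\rangle\in\mathcal H_K$, the operator
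$$(b^\dagger)^{\mathbf j}\,P\Big(\sum_i b_i^\dagger b_i\Big)\,b^{\mathbf j'}\big/\sqrt{\mathbf j!\,\mathbf j'!}$$
and its adjoint act on $\mathcal H_K$ as $|\mathbf j\rangle\langle\mathbf j'|$ and $|\mathbf j'\rangle\langle\mathbf j|$. Substituting the minimizer shows that $\Phi_*$ is finite and that the integrand in (7) equals $\Phi_*/t$.

Second, an estimator with $\operatorname{div}W=\zeta\ne1$ has the form $W=\zeta z+(1-\zeta)W_0$, where $\operatorname{div}W_0=0$. The cross terms in the commutator sum to zero, so
$$\Phi(W;\tau,t)=|1-\zeta|^2\,\Phi(W_0;\tau,t)+|\zeta|^2\,t/\tau .$$
By continuity, excluding $\zeta=1$ does not change the infimum. Hence
$$\Phi_*=\inf_{\zeta\neq1}\big\{|1-\zeta|^2\nu+|\zeta|^2t/\tau\big\}.$$
Finiteness forces $\nu>-t/\tau$, and then $\Phi_*=t\nu/(\tau\nu+t)$. ∎

### B. Averaging Estimators Across a Beam Splitter

**Lemma 2.** The function $\nu$ has the following properties.

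(a) It is concave in $t$ and nonincreasing in $\tau$.

(b) If $\tau\le\frac12$ and $\tau\le\tau'\le1$, then $\nu(\tau',t)\le\nu(\tau,t\tau/\tau')$.

(c) Let $\frac12\le\tau<1$ and $\tau\le\tau'\le1$. If $t_1,t_2>0$ satisfy $t_1+t_2=t/\tau'$ and $t\tau/\tau'\le t_1\le t$, then
$$\nu(\tau',t)\le\max\{\nu(\tau,t_1),\ \nu(1-\tau,t_2)\}.$$

*Proof.* We start with two properties of $\Phi$.

*Dependence on $\tau$.* By normal ordering, $W_i^\tau\psi=\sum_k\kappa^{k/2}\phi_k$, where $\phi_k$ is independent of $\kappa$ and has exactly $k$ photons in the modes $e$. Therefore $\|W_i^\tau\psi\|^2$ is a polynomial in $\kappa$ with nonnegative coefficients. The same holds for $\|W_i^{\tau\dagger}\psi\|^2$, while $\langle a_i\psi,W_i^\tau\psi\rangle$ is constant. By (5),
$$\Phi(W;\tau,t)\ \text{ is convex and nondecreasing in }1/\tau. \tag{8}$$
This proves (a), since an infimum of affine functions of $t$ is concave.

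*Splitting.* Let $U,V$ be estimators, $\lambda\in[0,1]$, $\bar\lambda=1-\lambda$, and $W=\lambda U+\bar\lambda V$. We claim that for $\tau_1,\tau_2>0$ with $\tau_1+\tau_2\le1$,
$$\Phi(W;\tau_1+\tau_2,t)\le\lambda\,\Phi(U;\tau_1,\lambda t)+\bar\lambda\,\Phi(V;\tau_2,\bar\lambda t). \tag{9}$$
Split the beam of transmissivity $\tau_1+\tau_2$ into beams of transmissivities $\tau_1$ and $\tau_2$, using new vacuum modes $e'$. Evaluate $U$ on the first beam and $V$ on the second, and put $Y_i=\lambda U_i^{\tau_1}+\bar\lambda V_i^{\tau_2}$.

The rescaled modes of each new beam differ from those of the original beam by a multiple of $e'$. Thus the projections of $Y_i\psi$ and $Y_i^\dagger\psi$ onto the vacuum of $e'$ are $W_i^{\tau_1+\tau_2}\psi$ and $(W_i^{\tau_1+\tau_2})^\dagger\psi$. By the second line of (5), the left side of (9) is at most
$$\frac1n\sum_i\Big\{\|(a_i-Y_i)\psi\|^2+t\big\langle[Y_i,Y_i^\dagger]\big\rangle\Big\}.$$
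Operators on different beams commute, so
$$[Y_i,Y_i^\dagger]=\lambda^2[U_i^{\tau_1},U_i^{\tau_1\dagger}]+\bar\lambda^2[V_i^{\tau_2},V_i^{\tau_2\dagger}].$$
Convexity of the squared norm now gives (9).

*Part (b).* We show that every estimator satisfies
$$\Phi(W;\tau',t)\le\Phi(W;\tau,t\tau/\tau'). \tag{10}$$
Suppose first that $\tau'\le2\tau$, and write $1/\tau'=c/\tau+(1-c)/(2\tau)$ with $c\in[0,1]$. By (8), and by (9) with $U=V=W$ and $\lambda=\frac12$,
$$\Phi(W;\tau',t)\le c\,\Phi(W;\tau,t)+(1-c)\,\Phi(W;\tau,t/2)=\Phi(W;\tau,t\tau/\tau').$$
If $\tau'>2\tau$, use (9) to halve $\tau'$ and $t$ together until $\tau'\le2\tau$.

*Part (c).* Write $1/\tau'=c/\tau+(1-c)$, so that $0\le c\le\tau/\tau'$. Since $ct\le t_1\le t$, there is $\lambda\in[0,1]$ with
$$t_1=t\big(c+(1-c)\lambda\big),\qquad\text{and then}\qquad t_2=t\Big(c\,\frac{1-\tau}{\tau}+(1-c)\bar\lambda\Big).$$
Let $U,V$ have zero divergence, and put $W=\lambda U+\bar\lambda V$. By (8),
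$$\Phi(W;\tau',t)\le c\,\Phi(W;\tau,t)+(1-c)\,\Phi(W;1,t).$$
Convexity in $W$ and (10) bound the first term, and (9) bounds the second:
$$\begin{aligned}\Phi(W;\tau,t)&\le\lambda\,\Phi(U;\tau,t)+\bar\lambda\,\Phi\big(V;1-\tau,\tfrac{1-\tau}{\tau}t\big),\\ \Phi(W;1,t)&\le\lambda\,\Phi(U;\tau,\lambda t)+\bar\lambda\,\Phi(V;1-\tau,\bar\lambda t).\end{aligned}$$
As $\Phi$ is affine in its last argument,
$$\Phi(W;\tau',t)\le\lambda\,\Phi(U;\tau,t_1)+\bar\lambda\,\Phi(V;1-\tau,t_2).$$
Take the infimum over $U$ and $V$. ∎

### C. Level Sets

For $\xi>0$, let
$$I_\tau=\{t\in(0,1):\nu(\tau,t)>\xi\},\qquad \ell_\xi(\tau)=\int_{I_\tau}\frac{t\,dt}{(\tau\xi+t)^2},\qquad w_\xi(u)=\int_0^u\frac{v\,dv}{(\xi+v)^2}.$$
By Lemma 2(a), the sets $I_\tau$ are open intervals, possibly empty, that shrink as $\tau$ grows. If $I_\tau=(h,q)$, then $\ell_\xi(\tau)=w_\xi(q/\tau)-w_\xi(h/\tau)$. Also,
$$\Delta_{\alpha,\beta}'(\xi)=\int_\alpha^\beta w_\xi(1/\tau)\,d\tau. \tag{11}$$

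We use three facts about $w_\xi$.

- **(W1)** $w_\xi(u)=w_1(u/\xi)$.
- **(W2)** The map $y\mapsto w_\xi(\sqrt y)$ is increasing and concave. Its derivative is $\frac12(\xi+\sqrt y)^{-2}$.
- **(W3)** For $0<q<1$, the ratio $w_1(qu)/w_1(u)$ is strictly increasing in $u$.

To see (W3), observe that
$$\frac{w_1(u)}{u\,w_1'(u)}=\int_0^1v\Big(\frac{1+u}{1+vu}\Big)^2dv$$
is strictly increasing. Hence $\ln w_1(u)$ is strictly concave in $\ln u$.

Fix $0\le\alpha<\beta<\gamma\le1$ and put
$$\mu(\xi)=\Delta_{\beta,\gamma}'(\xi)\big/\Delta_{\alpha,\beta}'(\xi).$$
By (W1) and (W3), $w_\xi(1/\tau')/w_\xi(1/\tau)$ is strictly decreasing in $\xi$ whenever $\tau<\tau'$. Moreover, $w_\xi(1/\tau)$ is decreasing in $\tau$. Thus (11) gives
$$\mu\text{ is strictly decreasing},\qquad 0<\mu(\xi)\le\frac{\gamma-\beta}{\beta-\alpha}. \tag{12}$$

**Lemma 3.** Suppose that $\alpha>0$, and that either $\beta\le\frac12$ or $\alpha+\beta=1$. Then, for every $\xi>0$,
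$$\int_\beta^\gamma\ell_\xi(\tau)\,d\tau\le\mu(\xi)\int_\alpha^\beta\ell_\xi(\tau)\,d\tau .$$

*Proof.* Write $w=w_\xi$. If $I_\beta$ is empty, the left side vanishes. Otherwise, let $I_\beta=(h,q)$, and put $\sigma(\tau)=(\inf I_\tau)/\tau$ for $\tau\le\beta$.

We will extend $\sigma$ to a function that is nonincreasing on $[\beta,1]$ and satisfies
$$I_\tau\subseteq\{t:\tau\sigma(\tau)\le t\le q\}\qquad(\beta\le\tau\le1), \tag{13}$$
$$\frac1{\beta-\alpha}\int_\alpha^\beta w(\sigma(\tau))\,d\tau\le\frac1{1-\beta}\int_\beta^1w(\sigma(\tau))\,d\tau. \tag{14}$$

*Case $\beta\le\frac12$.* Put $\sigma=h/\beta$ on $[\beta,1]$. If $t\in I_\tau$ with $\tau\ge\beta$, then $t\beta/\tau\in I_\beta$ by Lemma 2(b). This gives (13). If $t\in I_\beta$ and $\tau\le\beta$, then $t\tau/\beta\in I_\tau$. Hence $\sigma(\tau)\le h/\beta$, which gives (14).

*Case $\alpha+\beta=1$.* Fix $\tau\in[\frac12,\beta]$ and write
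$$\sigma_1=\sigma(\tau),\qquad\sigma_2=\sigma(1-\tau),\qquad T=T(\tau)=\tau\sigma_1+(1-\tau)\sigma_2 .$$
Lemma 2(b) gives $\sigma_2\le\sigma_1$, so $\sigma_2\le T\le\sigma_1$. We claim that
$$t/\tau'\ \ge\ f(\tau'):=\max\{\tau\sigma_1/\tau',\,T\}\qquad\text{for all }\tau'\in[\tau,1],\ t\in I_{\tau'}. \tag{15}$$

The bound $t\ge\tau\sigma_1$ holds because $I_{\tau'}\subseteq I_\tau$. Suppose that $t/\tau'<T$. Then $T>\tau\sigma_1$, so $\sigma_2>0$. Put
$$t_1=\frac{t}{\tau'T}\,\tau\sigma_1,\qquad t_2=\frac{t}{\tau'T}\,(1-\tau)\sigma_2 .$$
These are positive and sum to $t/\tau'$. They satisfy $t\tau/\tau'\le t_1<\tau\sigma_1\le t$ and $t_2<(1-\tau)\sigma_2$. Thus $t_1\notin I_\tau$ and $t_2\notin I_{1-\tau}$. Lemma 2(c) yields $\nu(\tau',t)\le\xi$, a contradiction. This proves (15).

Let $T^*$ be the supremum of $T$ over $[\frac12,\beta]$. Taking $\tau'=\beta$ in (15) shows that $T^*\le h/\beta$. Define
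$$\sigma(\tau')=\max\{h/\tau',\,T^*\}\qquad(\beta\le\tau'\le1).$$
This function is nonincreasing and agrees with the earlier definition at $\beta$. It satisfies (13) by (15).

Return to a fixed $\tau\in[\frac12,\beta]$. We have $\sigma\ge f$ on all of $[\tau,1]$, by (15) and because $\tau\sigma_1\le h$. The function $f$ takes values in $[\sigma_2,\sigma_1]$. If $T>0$, its two branches meet at $\tau\sigma_1/T\in[\tau,1]$, and integration gives
$$\frac1{1-\tau}\int_\tau^1f(\tau')^2\,d\tau'=\frac{\tau\sigma_1^2-2\tau\sigma_1T+T^2}{1-\tau}=\tau\sigma_1^2+(1-\tau)\sigma_2^2 .$$
The identity is trivial if $T=0$. By (W2), $w(\sqrt y)$ lies above its chord on $[\sigma_2^2,\sigma_1^2]$. Therefore
$$\Gamma(\tau):=\int_\tau^1w(\sigma(\tau'))\,d\tau'\ \ge\ (1-\tau)\big[\tau\,w(\sigma_1)+(1-\tau)\,w(\sigma_2)\big].$$
The function $\Gamma$ is Lipschitz. For almost every $\tau\in[\frac12,\beta]$,
$$\frac{d}{d\tau}\Big[\frac{2\tau-1}{1-\tau}\,\Gamma(\tau)\Big]=\frac{\Gamma(\tau)}{(1-\tau)^2}-\frac{2\tau-1}{1-\tau}\,w(\sigma_1)\ \ge\ w(\sigma(\tau))+w(\sigma(1-\tau)).$$
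Integrating from $\frac12$ to $\beta$ gives (14).

*Conclusion in both cases.* Let $\bar w$ be the average of $w(\sigma)$ over $[\beta,\gamma]$. Since $\sigma$ is nonincreasing on $[\beta,1]$, the number $\bar w$ is at least the right side of (14). Also $\sigma\le q/\beta$ there, so $\omega:=1-\bar w/w(q/\beta)\ge0$.

For $\tau\le\beta$, we have $\ell_\xi(\tau)\ge w(q/\tau)-w(\sigma(\tau))$ and $w(q/\tau)\ge w(q/\beta)$. By (14),
$$\int_\alpha^\beta\ell_\xi\,d\tau\ \ge\ \int_\alpha^\beta\big[w(q/\tau)-\bar w\big]\,d\tau\ \ge\ \omega\int_\alpha^\beta w(q/\tau)\,d\tau. \tag{16}$$
For $\tau\ge\beta$, (13) gives
$$\ell_\xi(\tau)\le\big[w(q/\tau)-w(\sigma(\tau))\big]_+\le w(q/\tau)\Big[1-\frac{w(\sigma(\tau))}{w(q/\beta)}\Big].$$
The first factor is nonincreasing and the second is nondecreasing. By Chebyshev's integral inequality,
$$\int_\beta^\gamma\ell_\xi\,d\tau\le\omega\int_\beta^\gamma w(q/\tau)\,d\tau. \tag{17}$$
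Finally, $w_\xi(q/\tau)=w_{\xi/q}(1/\tau)$. The ratio of the last integral in (17) to the last integral in (16) is therefore $\mu(\xi/q)$, which is at most $\mu(\xi)$ by (12). ∎

### D. Completion of the Proof

The case $\gamma=\beta$ is trivial, so let $\gamma>\beta$. Assume first the hypotheses of Lemma 3, and let $N>0$. Put $\nu_-=\max\{-\nu,0\}$. Separating the signs of $\nu$ in (6) gives
$$s'(\tau)=\int_0^\infty\ell_\xi(\tau)\,d\xi-r(\tau),\qquad r(\tau)=\int_0^1\frac{\nu_-(\tau,t)}{t-\tau\nu_-(\tau,t)}\,dt .$$
The first term is at most $1/\tau$, so both terms are finite. By Lemmas 1 and 2(a), $r$ is nonnegative and nondecreasing. Thus (12) implies
$$\int_\beta^\gamma r\,d\tau\ge\mu(N)\int_\alpha^\beta r\,d\tau .$$
Now apply Lemma 3. Since $\mu$ is decreasing and $0\le\int_\alpha^\beta\ell_\xi\,d\tau\le\Delta'_{\alpha,\beta}(\xi)$,
$$\begin{aligned}\big[s(\gamma)-s(\beta)\big]-\mu(N)\big[s(\beta)-s(\alpha)\big]&\le\int_0^\infty\big(\mu(\xi)-\mu(N)\big)\int_\alpha^\beta\ell_\xi(\tau)\,d\tau\,d\xi\\&\le\int_0^N\big(\mu(\xi)-\mu(N)\big)\,\Delta'_{\alpha,\beta}(\xi)\,d\xi\\&=\Delta_{\beta,\gamma}(N)-\mu(N)\,\Delta_{\alpha,\beta}(N).\end{aligned} \tag{18}$$

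Every state of finite mean photon number is a trace-norm limit of states with support $\mathcal H_K$, $K\to\infty$, and uniformly bounded mean photon number. The entropy is continuous under such limits [16]. Hence the inequality between the two ends of (18) holds for all such states. It is linear in $s$, so it holds for ensembles. When $\beta\le\frac12$, it extends to $\alpha=0$ by continuity.

This proves (4) whenever $\beta\le\frac12$ or $\alpha+\beta=1$. The case $N=0$ follows by letting $N\downarrow0$.

For the remaining case, fix $N$ and call an interval $[u,v]$ *subthermal* if $s(v)-s(u)\le\Delta_{u,v}(N)$. Suppose that $[\alpha,\beta]$ is subthermal, with $\alpha<1-\beta<\frac12$. At least one of $[\alpha,1-\beta]$ and $[1-\beta,\beta]$ is subthermal. If the first is, then so is the second, by the case already proved. Thus $[1-\beta,\beta]$ is subthermal. Its endpoints sum to one, so $[\beta,\gamma]$ is subthermal too. ∎

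We will use the following consequence. If $\alpha<\beta$, $\alpha+\beta\le1$, and $[\alpha,\beta]$ is subthermal, then
$$[1-\beta,\gamma]\text{ is subthermal whenever }\max\{\beta,1-\beta\}\le\gamma\le1. \tag{19}$$
For $\beta\ge\frac12$, join the subthermal intervals $[1-\beta,\beta]$ and $[\beta,\gamma]$. For $\beta<\frac12$, apply Theorem 3 first to $(\alpha,\beta,1-\beta)$ and then to $(\beta,1-\beta,\gamma)$.

## VI. Proof of Theorems 1 and 2

### A. Converse

Consider a sequence of codes whose errors and security levels vanish. Let $M,M'$ be independent uniform messages, and write $G=G_B$. Let $\rho_m$ be the state of $A^n$ given $M=m$. Define $s$ by (3), and put $u=s(\eta_B)-s(\eta_E)$.

Fano's inequality and the continuity of conditional entropy [16] show that the decoding losses and the information leakages below are $o(n)$.

*1) Guaranteed rate.* Let $\bar N\le N_S$ be the average input photon number per mode. Compare the average input with the thermal state of $\bar N$ photons per mode. Data processing for relative entropy, from $B^n$ to $E^n$, gives
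$$ng(\eta_B\bar N)-H(B^n)\ \ge\ ng(\eta_E\bar N)-H(E^n)\ \ge\ 0 .$$
Hence
$$H(B^n)\le ng(\eta_BN_S),\qquad H(B^n)-H(E^n)\le nD(N_S). \tag{20}$$
In both models, it follows that
$$nR-o(n)\le I(M;B^n)-I(M;E^n)\le n\big[D(N_S)-u\big]. \tag{21}$$
The middle expression is nonnegative because the channel is degraded. So $u\le D(N_S)$.

We also have $u\ge0$. To see this, split off three beams $E_1^n,E_2^n,C^n$ from the input, with transmissivities $\eta_E,\eta_E,\eta_B-\eta_E$. This is possible by (1). Each pair $C^nE_j^n$ is unitarily equivalent to one beam of transmissivity $\eta_B$ together with vacuum modes. By weak monotonicity,
$$2nu=H(C^n|E_1^nM)+H(C^n|E_2^nM)\ge0 .$$
Therefore $u=D(N)$ for some $N\in[0,N_S]$, and (21) is the required bound on $R$. By (19), the same $N$ satisfies
$$s(\gamma)-s(1-\eta_B)\le g(\gamma N)-g((1-\eta_B)N)\qquad\text{for }\gamma\in\{1-\eta_E,\,1\}. \tag{22}$$

*2) Total rate.* Let $F'$ purify $M'GA^n$ for each value of $M$, and put $F=M'GF'$. Then
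$$I(MF;B^n)=H(B^n)+n\big[s(1)-s(1-\eta_B)\big], \tag{23}$$
and the same identity holds for $E^n$ with $\eta_E$ in place of $\eta_B$.

In the passive model, we use the independence of $G$ and the messages:
$$n(R+R')-o(n)\le I(MM';B^nG)=I(MM';B^n|G)\le I(MF;B^n).$$
Together with (20), (22) and (23), this gives the bound in Theorem 2.

Under interception,
$$\begin{aligned}n(R+R')-o(n)&\le I(MM';B^n|G)-I(MM';E^n|G)\\&\le I(MF;B^n)-I(MF;E^n)\\&=H(B^n)-H(E^n)+n\big[s(1-\eta_E)-s(1-\eta_B)\big].\end{aligned}$$
The second step adds $I(G;B^n)-I(G;E^n)$ and $I(F';B^n|GMM')-I(F';E^n|GMM')$. Both are nonnegative by degradedness. Now (20) and (22) give the bound in Theorem 1.

The parameter $N$ depends on $n$. Passing to a convergent subsequence completes both converses.

### B. Achievability

We use superposition coding, as in [1], [3], [4], with two changes. First, the inner code randomizes Bob's share completely. The outer code then pays $I(X;E)$ for secrecy, in place of the term $I(X;EG)$ in [4]. Second, in the passive model, an encrypted part of the excess message supplies the randomness of the outer code.

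We need two standard facts [17]. Let a codebook of rate $R_c$ be drawn i.i.d. for a finite-dimensional classical-quantum channel with input $X$ and output $C$.

- *Packing:* If $R_c<I(X;C)$, the expected average decoding error tends to zero.
- *Covering:* If $R_c>I(X;C)$, the output averaged over the codebook approaches the i.i.d. average output in expected trace distance.

*1) Codebooks.* Fix a finite ensemble $\{p(x),\rho_x\}$ of one-mode states with at most $d-1$ photons and with average photon number less than $N_S$. Let $\varphi^x_{GA}$ purify $\rho_x$, where $\dim G=d$. All outputs are then finite-dimensional. Let $\tilde E=E$ under interception, and let $\tilde E$ be trivial in the passive model. For small $\epsilon>0$, put
$$R=I(X;B)-I(X;E)-2\epsilon,\qquad R_0=I(X;E)+\epsilon,$$
$$R_1=I(G;B|X)-I(G;\tilde E|X)-2\epsilon,$$
and assume that $R,R_1>0$.

Let $Y$ be a uniform label of the $d^2$ Heisenberg–Weyl operators, independent of $X$. Let $\varphi^{x,y}$ be obtained from $\varphi^x$ by applying operator $y$ to $G$. For $C\in\{B,\tilde E\}$,
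$$I(Y;XCG)=I(G;C|X)+\ln d-H(G|X),$$
where the right side refers to the original states $\varphi^x$. Put $R_2=I(Y;X\tilde EG)+\epsilon$, so that $R_1+R_2<I(Y;XBG)$.

Draw independent i.i.d. codebooks $x^n(m,k)$ and $y^n(j,k')$. The indices $m,k,j,k'$ have rates $R,R_0,R_1,R_2$, respectively. Let $\varrho^{m,k,j}_{G^nA^n}$ be the average over $k'$ of the product state $\varphi^{x^n(m,k),y^n(j,k')}$.

Write $\varphi_E^x=\mathcal L_{\eta_E}(\rho_x)$, let $\bar\varphi_E$ be its average, and let $\pi$ be the maximally mixed state of $G^n$. The following statements hold with vanishing error, on average over the codebooks and the indices.

(i) Bob decodes $(m,k)$ from $B^n$, by packing. The state of $B^n$ does not depend on $y^n$.

(ii) If he also holds $G^n$, he then decodes $j$. This follows from the gentle measurement lemma and packing for $Y\to XBG$.

(iii) The state of $\tilde E^nG^n$ given $(m,k,j)$ is $\varphi_{\tilde E^n}^{x^n(m,k)}\otimes\pi$, by covering for $Y\to X\tilde EG$.

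(iv) The average over $k$ of $\varphi_{E^n}^{x^n(m,k)}$ is $\bar\varphi_E^{\otimes n}$, by covering for $X\to E$.

*2) Encoder.* The parties attempt to share a maximally entangled state of rank $d^n$. By (iii), the $G^n$ marginal of $\varrho^{m,k,j}$ is close to $\pi$ on average. By Uhlmann's theorem, there are channels on Alice's share that prepare $\varrho^{m,k,j}$ up to a vanishing average trace distance. Their outputs can be kept in the space of at most $d-1$ photons per mode. Thus (i)–(iv) remain valid, and the mean photon number per mode changes by $o(1)$ on average.

*3) Maximal error and semantic security.* Include a further maximally entangled state in $\Psi$, and let Alice measure her half to obtain a uniform key. Under interception, she chooses $k$ privately at random and sets $j=m'+\text{key}$, with modular addition. In the passive model, she sets $(k,j)=m'+\text{key}$. Bob needs the key only to recover $m'$.

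For every $(m,m')$, the pair $(k,j)$ is now uniform. Hence the error probabilities and the mean photon number do not depend on $m'$.

In the passive model, Eve's state does not depend on $m'$ either, and (iv) bounds its distance from $\bar\varphi_E^{\otimes n}$. Under interception, Eve may hold both $G^n$ and the key. Take $\theta$ to be $\bar\varphi_E^{\otimes n}\otimes\pi$, tensored with a uniform key. Her distance from $\theta$ is then an average over $j$. It is independent of $m'$ and is controlled by (iii) and (iv).

For a random codebook and a uniform $m$, the errors and the security distance therefore tend to zero in probability. By the law of large numbers, the photon constraint holds with probability tending to one. Fix a codebook for which at least half of the values of $m$ meet all these requirements, and discard the other values.

Letting $\epsilon\downarrow0$, we achieve $R=I(X;B)-I(X;E)$ together with
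$$R'=\begin{cases}I(G;B|X)-I(G;E|X)&\text{under interception,}\\ I(G;B|X)+I(X;E)&\text{in the passive model.}\end{cases} \tag{24}$$

*4) Gaussian inputs.* Let $0<N<N_S$. Let $\rho_x$ be the thermal state with $N$ photons, displaced by a circular complex Gaussian variable $X$ of variance $N_S-N$. For $C\in\{B,E\}$,
$$I(X;C)=g(\eta_CN_S)-g(\eta_CN),$$
$$I(G;C|X)=g(N)+g(\eta_CN)-g((1-\eta_C)N).$$
Quantize $X$ towards the origin, and then truncate each $\rho_x$ in the Fock basis. This gives finite ensembles with average photon number below $N_S$. Their information quantities converge to the values above, by continuity of the entropy under a photon number constraint [16].

Substitution in (24) gives the point at which both inequalities of the relevant theorem are equalities. The points for $N=0$ and $N=N_S$ follow by closure.

As $N$ increases, the bound on $R$ decreases continuously to zero, while the bound on $R+R'$ increases. Hence every pair in the stated regions is dominated by one of these points. This proves Theorems 1 and 2. ∎

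### C. Proof of Corollary 1

Let $J_1=[\eta_E,\eta_B]$. Let $J_2=[1-\eta_B,1-\eta_E]$ under interception, and $J_2=[1-\eta_B,1]$ in the passive model. Along the boundary, the slope of $R+R'$ as a function of $R$ is $-\Delta'_{J_2}(N)/\Delta'_{J_1}(N)$, where an interval stands for its pair of endpoints. If $J_1=J_2$, the boundary is a segment.

Otherwise, by (1), each endpoint of $J_2$ is at least the corresponding endpoint of $J_1$. The argument for (12) shows that $\Delta'_{J'}/\Delta'_{J}$ is strictly decreasing whenever $J'$ lies entirely to the right of $J$. If $J_1$ and $J_2$ do not overlap, apply this directly. If they overlap, first divide the numerator and the denominator by $\Delta'_{J_1\cap J_2}$, and apply it to the remaining pieces. In either case, $\Delta'_{J_2}/\Delta'_{J_1}$ is strictly decreasing, so the boundary is strictly concave.

Finally, $J_1=J_2$ means $\eta_B+\eta_E=1$ under interception, and $\eta_B=1$ in the passive model. ∎

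## VII. Summary and Discussion

For the pure-loss wiretap channel under (1), we have determined the semantic-security capacity region with unreliable entanglement assistance, both under interception and with a passive eavesdropper. Each boundary is traced by one parameter, the number of photons that Alice devotes to entanglement. No non-Gaussian or multimode input improves on displaced two-mode squeezed states.

The two models have the same largest guaranteed rate, $D(N_S)$. Under interception, any positive excess rate reduces it. With a passive Eve, an excess rate of $g(\eta_EN_S)$ comes at no cost, because encrypted data can replace the randomness that protects the guaranteed message.

The condition $\alpha+\beta\le1$ in Theorem 3 enters through the need for two disjoint beams. It is the condition that Bob's and Eve's fractions of the light satisfy in any case. We do not know whether the inequality holds without it. The proof also uses the vacuum environment in an essential way, so the capacity regions with thermal noise are not determined here. Nor do our results give the passive-model region of the qubit amplitude damping channel considered in [4].
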